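# Accuracy vs. Simplicity: Small Laws That Look Like Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among $n$ cases, some pattern of any $\lfloor\log_2 n\rfloor+1$ yes/no attributes must be missing. This paper shows that efficient induction cannot guarantee a much simpler rule than this trivial one, even when a very simple rule exists. Assume that $k$-Clique has no randomized algorithm with running time $f(k)\cdot\mathrm{poly}$. Then no such algorithm can distinguish a database in which $k$ attributes determine another from one in which all patterns on up to $\log_2 n-5\log_2\log_2 n$ attributes are almost equally frequent. The result applies at once to exclusionary rules, conditional rules and non-parametric regression. For linear regression with $m$ integer variables and $n=\lfloor m^{1/k}\rfloor$ cases, no such algorithm can tell whether $k$ variables give $R^2=1$ or every $n-2$ variables give $R^2\le 2^{-n}$. The results are worst-case. They follow from a theorem on linear dependence: under the same assumption, one cannot tell whether $k$ of the $m$ columns of a matrix sum to zero or every $\lfloor m^{1/k}\rfloor$ columns are independent.

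> "Every 'good' scientific theory is a prohibition: it forbids certain things to happen." (Popper 1963)

## 1 Motivation

Carol: "I went through the records of a million patients and found a law. Nobody has this combination of twenty symptoms."

Dan: "Twenty symptoms can be present or absent in more than a million ways. Some combination had to be missing."

Carol: "Granted. But I also tried many short lists, and every combination turned up about as often as any other. If there were a real law, I would have seen some trace of it."

Dan: "Take these six symptoms. Can you find a patient who has an odd number of them?"

Carol: "No, I can't. And it was in my own files all along."

Dan has changed Carol's mind without giving her a new fact. Aragones, Gilboa, Postlewaite and Schmeidler (2003, 2005; henceforth AGPS) explain such episodes by computational complexity. They prove that it is NP-complete to decide whether a database admits a rule of given accuracy and simplicity, and they picture the set of feasible accuracy-complexity pairs as having a blurred boundary.

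Carol's objection is that a blurred boundary is not enough. She never claimed that she could find the best rule. She claimed that a short and perfect rule would leave a trace, such as a somewhat longer rule or a somewhat less accurate one that a sensible search would find. If she is right, fact-free learning only refines what a competent reasoner already knows.

This paper shows that, in the worst case and under a standard complexity assumption, she is wrong. A database that obeys a short, exceptionless law cannot be efficiently told apart from one whose short rules are no better than those found in coin tosses.

## 2 Small Rules

There are three reasons why NP-completeness does not settle the question.

The first is that it concerns long rules. For a fixed $k$, all sets of $k$ attributes can be examined in polynomial time, so an NP-hardness proof has to let $k$ grow with the database. But the rules with which people surprise each other are short. Their difficulty is that the *exponent* of the search grows with $k$, and one would like to know whether this can be avoided.

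The second is that the AGPS results concern the exact boundary of the feasible set. They leave open that Carol can always come close to it.

The third is special to yes/no data. If $2^s>n$, some pattern on any $s$ attributes is absent from the $n$ cases. The shortest absent pattern among $m$ attributes can therefore be found by examining $m^{O(\log n)}$ candidates. This problem is not NP-complete unless all of NP can be solved in quasi-polynomial time. (The AGPS reduction for general exclusionary rules uses a third value, $0.5$.)

For yes/no data, then, all the interesting rules have between one and about $\log_2 n$ attributes. The question is how much of this range an efficient reasoner can see.

## 3 Outline

Call an algorithm *efficient* if it succeeds with probability at least $2/3$ in time $f(k)\,I^{b}$. Here $I$ is the length of the input, $k$ is the size of the object sought, $f$ is any computable function, and $b$ does not depend on $k$. The algorithm may randomize. Every polynomial-time algorithm is efficient, and so is one that needs $2^{2^k}I^{10}$ steps. I use one assumption, which is explained in Appendix B.

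**Assumption C.** *No efficient algorithm decides whether a graph contains a clique of a given size.*

Throughout, $n$ is the number of cases, $m$ is the number of predicting variables, and

$$s_n=\lfloor \log_2 n-5\log_2\log_2 n\rfloor,\qquad \varepsilon_n=1/\log_2 n .$$

Suppose that a database has a perfectly accurate rule of a given kind with at most $k$ attributes. The table shows what can be found. Its last three rows refer to yes/no data.

| Kind of rule | Found in polynomial time | Not found efficiently, under Assumption C |
|---|---|---|
| Linear regression, $n=\lfloor m^{1/k}\rfloor$ | $R^2=1$ with $n-1$ variables | $R^2>2^{-n}$ with $n-2$ variables |
| Non-parametric regression | $R^2=1$ with $\lceil 2k\ln n\rceil$ attributes | $R^2>\varepsilon_n^2$ with $s_n-1$ attributes |
| Exclusionary | a perfect rule with $\lfloor\log_2 n\rfloor+1$ attributes | a perfect rule with $s_n$ attributes |
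| Conditional | accuracy $1/2$ | accuracy above $(1+\varepsilon_n)/2$ with $s_n$ attributes |

All four rows come from one construction. I first encode a clique as a sparse solution of a system of linear equations. If there is no clique, every nonzero solution is larger by a constant factor. In a product of fifteen such systems, every spurious solution is much *denser* than a genuine one: it reuses the same few building blocks many times.

I then delete unknowns at random. This destroys all dense solutions up to a size that is a power of $m$. A genuine solution survives because the encoding allows it to be written in very many ways. The deletion is what turns a constant gap into an unbounded one.

Sections 4 and 5 state the results for targeted and untargeted learning, and Section 6 concludes. The proofs are in Appendix A.

## 4 Targeted Learning

### 4.1 Linear Regression

A perfect linear rule is a linear dependence among a few columns. The following theorem is the basis of the paper. It treats both ordinary arithmetic and arithmetic modulo 2.

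**Theorem 1** *Let $\mathbb F$ be $\mathbb Q$ or $\mathbb F_2$, and let $m_0$ be any computable function. There is a randomized algorithm that, given a graph on $N$ vertices and a number $\ell$, runs in time $f(\ell)N^{O(1)}$ for a computable $f$ and outputs:*

- *an even number $k=O(\ell^{30})$ that depends only on $\ell$;*
- *a matrix $H$ over $\mathbb F$ with $m\ge m_0(k)$ columns, which has integer entries if $\mathbb F=\mathbb Q$;*
- *a row vector $w\in\{0,1\}^m$.*

*With probability at least $0.99$, the following holds.*

*(i) If the graph has a clique of size $\ell$, some $x\in\{0,1\}^m$ with exactly $k$ ones satisfies $Hx=0$ and $wx=1$.*

*(ii) If it has none, every $\lfloor m^{1/k}\rfloor$ columns of $H$ are linearly independent.*

Thus, under Assumption C, no efficient algorithm approximates the size of the smallest dependent set of columns within any computable function of that size.

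Now let $X$ be an $n\times m$ matrix and $Y$ a non-constant vector. For a set $K$ of columns, let $R^2_K$ be the coefficient of determination when $Y$ is regressed on these columns and an intercept. If a perfect fit exists at all, Gaussian elimination finds one with at most $n-1$ variables. Such a fit is normally regarded as worthless. Yet one cannot guarantee to save even one variable.

**Problem LINEAR LAW:** The input is a number $k$ and an integer database $(X,Y)$ with $n=\lfloor m^{1/k}\rfloor\ge k+2$ cases. Either $R^2_K=1$ for some $K$ with $|K|\le k$, or $R^2_K\le 2^{-n}$ for every $K$ with $|K|\le n-2$. Which is the case?

**Theorem 2** *Under Assumption C, no efficient algorithm solves LINEAR LAW.*

Repeating all cases equally often does not change $R^2$. Hence the gap between $k$ and $\lfloor m^{1/k}\rfloor-2$ variables persists in databases with more cases than variables. The substance of the theorem is this gap. The very small value of $R^2$ is obtained by rescaling, which produces long integers and severe multicollinearity.

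### 4.2 Non-Parametric Regression

From here on, all entries of $(X,Y)$ are $0$ or $1$. A *pattern* on a set $E$ of columns assigns a value to each of them.

Call a database *featureless* if, for every set $E$ of at most $s_n$ columns, possibly including $Y$, every pattern on $E$ occurs in a share of the cases that lies between $(1-\varepsilon_n)2^{-|E|}$ and $(1+\varepsilon_n)2^{-|E|}$. A table of independent coin tosses is featureless with high probability when $m$ and $n$ are large and polynomially related. No database has this property for sets of more than $\log_2 n$ columns, so $s_n$ is within $O(\log\log n)$ of the largest conceivable value.

Call a database *$k$-lawful* if $Y$ is not constant and equals, in every case, the sum modulo 2 of a fixed set of attributes whose size is even and at most $k$.

**Problem LAW OR NOISE:** The input is a number $k<s_n$ and a yes/no database that is either $k$-lawful or featureless. Which is the case?

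**Theorem 3** *Under Assumption C, no efficient algorithm solves LAW OR NOISE. For every fixed rational $c>0$, this remains true when attention is restricted to databases with $n=\lceil m^c\rceil$.*

The second sentence says that the difficulty is not due to a shortage of data. It persists when cases outnumber attributes by any fixed power.

For a set $E$ of attributes, let $R^2(E)$ be the share of the variance of $Y$ explained by the best function of these attributes.

**Corollary 4** *Under Assumption C, no efficient algorithm, given $k$ and a yes/no database in which $k$ attributes yield $R^2=1$, finds a set $E$ with $|E|<s_n$ and $R^2(E)>\varepsilon_n^2$.*

The order $\log n$ is right. A perfect fit has to separate all pairs of cases that differ in $Y$, and greedy covering does so with at most $\lceil 2k\ln n\rceil$ attributes (Almuallim and Dietterich 1994).

### 4.3 Richer Languages

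Carol might give up short rules and predict with a large decision tree, or with a long ordered list of if-then rules. Both can be written as Boolean circuits of fixed depth, with AND and OR gates of unbounded fan-in and NOT gates. A law on $k$ attributes is itself such a circuit, of size $O(k2^k)$. The richer language does not help.

**Theorem 5** *Fix a depth $D$. A learner is given $k$ and independent draws from an unknown distribution on $\{0,1\}^m\times\{0,1\}$, under which $Y$ is the sum modulo 2 of at most $k$ fixed attributes. Under Assumption C, no learner that runs in time $f(k)m^{O(1)}$, with $f$ computable, can guarantee to output, with probability at least $2/3$, a depth-$D$ circuit that predicts $Y$ correctly with probability at least $0.51$.*

## 5 Untargeted Learning

In this section $Y$ is just another column.

### 5.1 Exclusionary Rules

An *exclusionary rule* says that a certain pattern never occurs. Its complexity is the number of attributes in the pattern. For yes/no data, its accuracy in the sense of AGPS is the share of cases that do not display the pattern.

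Some rules come for free. Choose any $s$ attributes and exclude their rarest pattern. This gives accuracy at least $1-2^{-s}$, and accuracy $1$ once $s>\log_2 n$. It is how Carol found her twenty-symptom law.

**Corollary 6** *Suppose that an algorithm is given $k$ and a yes/no database that has a perfect exclusionary rule of complexity at most $k$. Under Assumption C, no efficient algorithm can guarantee to find, for some $s\le s_n$, a rule of complexity $s$ with accuracy above $1-(1-\varepsilon_n)2^{-s}$. In particular, none can guarantee a perfect rule of complexity at most $s_n$.*

So the best complexity that can be guaranteed for a perfect rule is $\log_2 n-O(\log\log n)$, and counting alone attains it.

### 5.2 Simple Exclusionary Rules

An exclusionary rule is *simple* if its pattern consists of ones. Associate with each attribute the set of cases in which it is zero. A perfect simple rule is then a collection of these sets that covers all the cases.

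**Corollary 7** *Under Assumption C, no efficient algorithm, given $k$ and a yes/no database with a perfect simple rule of complexity at most $k$, finds a perfect simple rule of complexity at most $s_n$. Equivalently, none finds a cover of $n$ elements by $s_n$ sets, given that $k$ sets suffice.*

Greedy covering uses at most $\lfloor k\ln n\rfloor+1$ sets. Its logarithmic approximation ratio is therefore optimal among efficient algorithms, up to a factor that depends only on $k$.

### 5.3 Conditional Rules

A *conditional rule* says that a pattern on certain attributes implies a value of another attribute. Its complexity is the total number of attributes it mentions. Its accuracy is the share of cases that satisfy the conclusion, among those that satisfy the premise. As in AGPS, the accuracy is $1$ if no case satisfies the premise. Any premise yields accuracy at least $1/2$ with one of the two possible conclusions.

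**Corollary 8** *Suppose that an algorithm is given $k$ and a yes/no database that has a perfect conditional rule of complexity at most $k$, whose premise holds in at least $2^{-k}n$ cases. Under Assumption C, no efficient algorithm can guarantee to find a conditional rule of complexity at most $s_n$ with accuracy above $(1+\varepsilon_n)/2$.*

AGPS suggest generality as a third criterion, alongside accuracy and simplicity. Here the hidden rule does well on all three, while the algorithm is allowed to ignore generality altogether.

## 6 Conclusion

### 6.1 Related Literature

Hardness of sparse regression goes back to Natarajan (1995). Amaldi and Kann (1998) and Foster, Karloff and Thaler (2015) prove strong inapproximability results, and Lin, Mirrokni and Woodruff (2026) relate the difficulty to multicollinearity. In this literature the hidden solution grows with the instance. Babin (2026) proves hardness for a complementary question, whether a list of rules exhausts the regularities of a database.

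For small solutions, the closest work concerns the minimum distance of a linear code, known over $\mathbb F_2$ as Even Set. Bhattacharyya et al. (2021) show, by randomized reductions, that it is W[1]-hard to approximate within any constant factor. Bennett et al. (2023) extend this to all finite fields. Theorem 1 widens the gap to $k$ against $m^{1/k}$. I know of no earlier result that excludes every ratio depending only on $k$ for this problem.

For set cover with a small optimum, Karthik, Laekhanukit and Manurangsi (2019) exclude the ratio $(\log n)^{1/\mathrm{poly}(k)}$, and Lin (2019) excludes roughly $(\log n/\log\log n)^{1/k}$. As I recall it, a recent preprint of Guruswami and Ren (2026) reaches order $\log n/\log\log n$. Corollary 7 reaches order $\log n$ for each $k$, at the price of a randomized reduction.

Koch, Strassle and Tan (2023, 2024) derive lower bounds for learning decision trees from parameterized covering and coding problems. Theorem 5 follows their route from codes to learning. The larger gap allows it to cover all circuits of fixed depth.

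Several ingredients of the proof are borrowed:

- The difference in weight between matrices of rank one and of higher rank is used by Austrin and Khot (2014), and with random codes by Bhattiprolu, Guruswami, Lee and Ren (2025).
- Codes with many light words, combined with tensor products, are used by Dumer, Micciancio and Sudan (2003).
- Making many copies of each vertex and imposing a random threshold structure is an idea of Lin (2018).
- The passage from linear to statistical independence is classical (Alon, Babai and Itai 1986).

The new step, to my knowledge, is the random deletion of coordinates from the tensor product, calibrated to remove all small spurious solutions while leaving a genuine one.

### 6.2 Discussion

The results are worst-case and asymptotic, and the constants are very large. They show that no bound on the exponent of the search works for all $k$. They do not give a numerical bound for Dan's six symptoms. Nor do they say that typical databases are hard. For example, random perturbations of independent attributes make small rules easy to learn (Kalai and Teng 2008).

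Featurelessness concerns small sets of attributes, and a featureless database may obey very long rules. In addition, with enough cases, Gaussian elimination predicts a parity law by means of a possibly very long parity. What is hidden is the existence of a *simple* explanation.

Conclusions like Theorem 3 are easy to obtain if one assumes that randomly planted parities are hard to detect. The point here is that a standard worst-case assumption suffices.

I leave open whether the reduction can be made deterministic, whether $m^{1/k}$ can be raised to a fixed power of $m$, and whether the problems require time $m^{\Omega(k)}$.

### 6.3 Implications

First, under Assumption C, fact-free learning can be as large as the model allows. For any efficient method of induction, there are databases on which it finds nothing better than coin tosses would offer, although a short remark would reveal a perfect law.

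Second, an unsuccessful search gives no guarantee. Carol cannot infer from the absence of even faint regularities in her findings that no strong regularity exists.

Third, the choice of a rule cannot in general be modeled as approximate maximization over the true feasible set. Two people with the same data and the same taste for simplicity may reach opposite conclusions about whether the data obey any simple law.

## 7 Appendix A: Proofs

**Proof of Theorem 1:**

By adding vertices adjacent to all others, and raising $\ell$ accordingly, we may assume that $\ell\ge2000$ and that $\ell$ is a multiple of $10$. By adding isolated vertices, we may assume that $N$ exceeds any prescribed computable function of $\ell$. Limits below are taken as $N\to\infty$ with $\ell$ fixed. All the estimates are explicit, so the required lower bound on $N$ is computable.

*Step 1: Coefficients and parameters.* If $\mathbb F=\mathbb F_2$, let $p=2$ and let $\mu$ be uniform on $\mathbb F_2$. If $\mathbb F=\mathbb Q$, let $p$ be the least prime above $\ell^{100}$, and let $\mu$ be uniform on the integers of absolute value at most $(p-1)/2$. In both cases a draw from $\mu$ is uniform modulo $p$.

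Let $S_i$ be the sum in $\mathbb F$ of $i$ independent draws, and let $\pi=\Pr[S_\ell=0]$. Then

$$\pi\ge p^{-1.01},\qquad \Pr[S_i=z]\le \pi^{i/\ell}\quad\text{for all } z \text{ and } 0\le i\le\ell. \tag{1}$$

Over $\mathbb F_2$ this is immediate, since $\pi=1/2$. Over $\mathbb Q$, the variable $S_{\ell/2}$ is symmetric and takes at most $\ell p$ values. Hence

$$\pi=\sum_z\Pr[S_{\ell/2}=z]^2\ge \frac1{\ell p}\ge p^{-1.01}.$$

The function $\hat\mu(\theta)=\mathbb E\,e^{2\pi_0\sqrt{-1}\,\theta S_1}$, where $\pi_0=3.14\ldots$, is real, and $\ell$ is even. Fourier inversion and Jensen's inequality therefore give

$$\Pr[S_i=z]\le\int_0^1|\hat\mu|^i\le\Big(\int_0^1\hat\mu^{\ell}\Big)^{i/\ell}=\pi^{i/\ell}.$$

Now set

$$L=N^{100},\quad M=\ell NL,\quad m=M^{30},\quad k=\ell^{30},\quad d=0.8\,\ell,\quad \lambda=L^{1/\ell^{29}}.$$

Let $q$ be the least integer with $p^q\ge L^{0.85\ell}$. Let $\rho$ be the integer power of $2$ with $\lambda^{-3/2}\le\rho<2\lambda^{-3/2}$. For large $N$,

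$$M\le L^{1.02},\qquad \pi^{-q/\ell}\le p^{1.01/\ell}L^{0.8585}\le L^{0.86}. \tag{2}$$

*Step 2: The equations.* An *atom* is a triple consisting of a *position* in $\{1,\dots,\ell\}$, a vertex, and a *tag* in $\{1,\dots,L\}$. There are $M$ atoms. Two distinct atoms *clash* if they have the same position or if their vertices are not adjacent. (No vertex is adjacent to itself.)

Draw matrices $\Phi_1,\dots,\Phi_{15}$, each with $q$ rows and one column per atom, with independent entries from $\mu$. A matrix $Z$ with rows and columns indexed by atoms is *$j$-admissible* if:

(a) $Z$ is symmetric;

(b) $Z_{ab}=0$ whenever $a$ and $b$ clash;

(c) in each row of $Z$, the sum of the entries over the atoms of position $i$ is the same for all $i$;

(d) each row of $Z$ lies in the kernel of $\Phi_j$.

These conditions are homogeneous linear equations in $Z$.

A *tuple* is a list $\omega=((a_1,b_1),\dots,(a_{15},b_{15}))$ of pairs of atoms. There are $m$ tuples, and we introduce an unknown $x_\omega$ for each. Fixing all pairs except the $j$th gives an $M\times M$ matrix of unknowns, called a *$j$-slice*. Declare each tuple *live* with probability $\rho$, independently of everything else.

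Let $H$ be the coefficient matrix of the following system:

- for every $j$, every $j$-slice is $j$-admissible;
- $x_\omega=0$ for every tuple $\omega$ that is not live.

Let $w$ be the indicator of the tuples all of whose atoms have position $1$. The construction takes time $f(\ell)N^{O(1)}$.

*Step 3: The graph has a clique.* Let $v_1,\dots,v_\ell$ be its vertices. A *tagging* $\tau$ chooses a tag $\tau_{ji}$ for each $j\le15$ and $i\le\ell$. Let $y_j$ be the indicator vector of the $\ell$ atoms $(i,v_i,\tau_{ji})$, and put

$$x_\omega=\prod_{j=1}^{15}y_j(a_j)\,y_j(b_j).$$

This vector has exactly $k$ ones, and $wx=1$. Each of its $j$-slices is either zero or $y_jy_j^{\top}$, and so satisfies (a)–(c). Thus $Hx=0$ on the event $E_\tau$ that $\Phi_jy_j=0$ for all $j$ and all $k$ tuples in the support of $x$ are live. This event has probability $P_0=\pi^{15q}\rho^{k}$.

Let $\tau'$ be a tagging that agrees with $\tau$ in exactly $\sigma_j$ of the tags with first index $j$, and put $\sigma=\sum_j\sigma_j$. Condition on the columns of the $\Phi_j$ used by $\tau$,and on which tuples of $\tau$ are live.

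For $E_{\tau'}$ to occur, $\ell-\sigma_j$ fresh entries in each row of $\Phi_j$ must have a prescribed sum. By (1), this has probability at most $\pi^{1-\sigma_j/\ell}$ per row. The tuples of $\tau'$ that are not shared with $\tau$ must also be live. The number of shared tuples is

$$\prod_j\sigma_j^2\le \ell^{29}\min_j\sigma_j\le \ell^{29}\sigma/15 .$$

Using (2) and $\rho\ge\lambda^{-3/2}$, we obtain

$$\Pr[E_{\tau'}\mid E_\tau]\le P_0\,\pi^{-q\sigma/\ell}\rho^{-\ell^{29}\sigma/15}\le P_0\,L^{0.86\sigma}L^{0.1\sigma}.$$

This bound includes the case $\tau'=\tau$.

Let $C$ be the number of taggings for which $E_\tau$ occurs. For a given $\tau$ and a given agreement set of size $\sigma$, there are at most $L^{15\ell-\sigma}$ taggings $\tau'$. Summing over agreement sets,

$$\frac{\mathbb E[C^2]}{(\mathbb E C)^2}\le\sum_{\sigma=0}^{15\ell}\binom{15\ell}{\sigma}L^{-0.04\sigma}=(1+L^{-0.04})^{15\ell}\longrightarrow1 .$$

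By the Cauchy–Schwarz inequality, $\Pr[C>0]\ge(\mathbb EC)^2/\mathbb E[C^2]\to1$. This proves (i).

*Step 4: The graph has no clique.* From now on we work modulo $p$. This suffices, because integer columns that are independent modulo $p$ are independent over $\mathbb Q$.

**Claim 1.** *With probability tending to one, the following holds for every $j$. Every nonzero vector in $\ker\Phi_j$ has more than $d$ nonzero entries. The supports of any two linearly independent vectors in $\ker\Phi_j$ have a union of size more than $2d$.*

There are at most $M^dp^d$ vectors with at most $d$ nonzero entries. Each nonzero one lies in the kernel with probability $p^{-q}$. There are at most $M^{2d}p^{4d}$ pairs of vectors whose supports have a union of size at most $2d$. Each independent pair lies in the kernel with probability $p^{-2q}$. Finally,

$$M^dp^{-q}\le L^{0.816\ell-0.85\ell}\longrightarrow0,$$

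and $p$ depends only on $\ell$. A union bound proves the claim. Assume henceforth that its conclusion holds.

**Claim 2.** *Every nonzero $j$-admissible matrix $Z$ has at least $2d^2$ nonzero entries.*

Suppose that $Z$ has rank one. By (a), $Z=\gamma uu^{\top}$ with $\gamma\neq0$ and $u\ne0$. By (b), no two atoms in the support of $u$ clash. In particular, the support has at most one atom of each position, so the sum of $u$ over some position is nonzero. By (c), the sum is then nonzero for every position. The support thus consists of $\ell$ atoms with pairwise adjacent vertices, which is a contradiction.

Hence $Z$ has two independent rows. By (d) and Claim 1, more than $2d$ columns of $Z$ are nonzero. By symmetry each such column is also a row, so it has more than $d$ nonzero entries. This proves the claim.

Put $\Delta=d(2d^2)^{14}$. Since $1.28^{14}>31.6$,

$$\Delta=0.8\cdot1.28^{14}\,\ell^{29}>25\,\ell^{29}.$$

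Call a nonempty set $T$ of tuples *dense* if $T\subseteq V_1^2\times\dots\times V_{15}^2$ for some sets of atoms $V_j$ with $|V_j|\le|T|/\Delta$.

**Claim 3.** *The support of every nonzero solution of $Hx=0$ is dense.*

First consider a nonzero array indexed by $r$ pairs, in which every nonzero slice has at least $2d^2$ nonzero entries. Such an array has at least $(2d^2)^r$ nonzero entries. Indeed, a nonzero slice in the last direction exhibits $2d^2$ values of the last pair for which the remaining array is nonzero, and induction applies to each of them.

Now let $T$ be the support of $x$, and let $V_j$ be the set of atoms that occur as $a_j$ in some tuple of $T$. By (a), every atom that occurs as $b_j$ also belongs to $V_j$.

Fix $a\in V_j$. Row $a$ of some $j$-slice is nonzero, so by Claim 1 it has nonzero entries at more than $d$ atoms $b$. For each such $b$, fix the $j$th pair to be $(a,b)$. This leaves a nonzero array indexed by $14$ pairs. By Claim 2 and the preceding observation, that array has at least $(2d^2)^{14}$ nonzero entries. Therefore at least $\Delta$ tuples of $T$ have $a_j=a$. It follows that $|V_j|\le|T|/\Delta$, which proves the claim.

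Put $t=\lfloor\lambda^{1/60}\rfloor$.

**Claim 4.** *With probability tending to one, there is no dense set of at most $t$ live tuples.*

Consider dense sets of size $e\le t$, and put $\nu=\lfloor e/\Delta\rfloor$. If $\nu=0$ there are none. Otherwise, enlarge the sets $V_j$ to size exactly $\nu$. They can be chosen in at most $M^{15\nu}$ ways. The $e$ tuples can then be chosen in at most $(\nu^{30})^e\le t^{30e}$ ways, and they are all live with probability $\rho^e$. The probability that a live dense set of size $e$ exists is thus at most

$$\big(M^{15/\Delta}\,t^{30}\rho\big)^e\le\big(\lambda^{0.612}\cdot\lambda^{0.5}\cdot2\lambda^{-1.5}\big)^e\le\big(2\lambda^{-0.38}\big)^e .$$

Since $\lambda\to\infty$, the sum over $e\ge1$ tends to zero. This proves the claim.

The support of a solution consists of live tuples. By Claims 3 and 4, with probability tending to one, every nonzero solution has more than $t$ nonzero entries. Finally, $\ell\ge2000$ gives

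$$m^{1/k}\le L^{30.6/\ell^{30}}=\lambda^{30.6/\ell}\le\lambda^{1/60},$$

so $\lfloor m^{1/k}\rfloor\le t$. This proves (ii). □

**Proof of Theorem 2:**

Apply Theorem 1 over $\mathbb Q$, with $m$ large enough that $n=\lfloor m^{1/k}\rfloor\ge k+2$. Let $Y\in\{0,1\}^n$ be any non-constant vector. Compute an integer $n\times(n-2)$ matrix $U$ whose columns form a basis of the space orthogonal to $Y$ and to the vector of ones.

Let $P$ be a matrix with $n-2$ rows, one column per row of $H$, and independent entries uniform on $\{1,\dots,100\,n\,m^n\}$. Put $V=UPH$, let $F$ be one plus the sum of the squared entries of $V$, and define

$$\Lambda=n(2F)^n,\qquad X=Yw+\Lambda V .$$

All these integers have polynomial length.

In case (i), $Xx=Y$, so $k$ variables give $R^2=1$.

In case (ii), let $K$ be a set of $n-2$ columns. Since $H_K$ has full column rank, $\det(PH_K)$ is a nonzero polynomial of degree $n-2$ in the entries of $P$. By the Schwartz–Zippel lemma and a union bound over at most $m^n$ sets, with probability at least $0.99$ none of these determinants vanishes. Assume that this is so.

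Then $V_K$ has full column rank. The eigenvalues of $V_K^\top V_K$ are at most $F$, and their product is a positive integer. Hence $\|V_K\beta\|^2\ge F^{-n}\|\beta\|^2$ for all $\beta$.

Let $\tilde Y$ be $Y$ minus its mean. After centering, $X_K\beta$ is the sum of the orthogonal vectors $(w_K\beta)\tilde Y$ and $\Lambda V_K\beta$. For $\beta\neq0$, its squared correlation with $Y$ is therefore

$$\frac{(w_K\beta)^2\|\tilde Y\|^2}{(w_K\beta)^2\|\tilde Y\|^2+\Lambda^2\|V_K\beta\|^2}\le\frac{n^2F^n}{\Lambda^2}\le2^{-n}.$$

The maximum of the left side over $\beta$ is $R^2_K$, and smaller sets of variables do no better. An efficient algorithm for LINEAR LAW would thus decide the clique problem with error bounded away from $1/2$. Repetition would then contradict Assumption C. □

**Proof of Theorem 3:**

Apply Theorem 1 over $\mathbb F_2$. Generate a case by drawing a uniform bit $z_0$ and an independent uniform vector $z$, and setting

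$$Y=z_0,\qquad (X_1,\dots,X_m)=z_0w+z^{\top}H \pmod 2. \tag{3}$$

Generate $n=\lceil m^c\rceil$ cases independently. Take $m$ large enough that $k<s_n\le m^{1/k}$.

In case (i), the $k$ attributes in the support of $x$ sum to $z_0wx+z^\top Hx=Y$. Also, $Y$ is non-constant with probability $1-2^{1-n}$. The database is then $k$-lawful.

In case (ii), $Y$ and any $\lfloor m^{1/k}\rfloor$ of the attributes are linearly independent linear forms in $(z_0,z)$. They are therefore independent uniform bits. So the number of occurrences of a given pattern on $s\le s_n$ columns is binomial, with mean $n2^{-s}\ge(\log_2n)^5$. By the Chernoff bound, its relative deviation from the mean exceeds $\varepsilon_n$ with probability at most $2\exp(-(\log_2n)^3/3)$.

The number of such patterns is at most $(2m+3)^{s_n}=\exp(O((\log n)^2))$. For large $m$, the database is therefore featureless with probability at least $0.99$. As before, an efficient algorithm for LAW OR NOISE would contradict Assumption C. □

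**Proof of Theorem 5:**

I use the following theorem of Braverman (2010). For each depth there is a constant $A$ such that the following holds. If every $\lceil(\log(S/\delta))^A\rceil$ coordinates of a random bit string are independent and uniform, then every circuit of that depth and size $S$ accepts the string with probability within $\delta$ of its acceptance probability on a uniform string.

Suppose that a learner runs in time $f(k)m^b$. Apply Theorem 1 over $\mathbb F_2$ with $m\ge f(k)$, and give the learner draws from (3). Reject if it exceeds its time bound or does not output a depth-$D$ circuit. Otherwise, estimate the accuracy of its circuit on fresh draws, to within $0.004$ with probability $0.99$. Accept if the estimate exceeds $0.505$.

In case (i), the learner's guarantee applies, and we accept with probability at least $0.66$.

In case (ii), the event that the output predicts $Y$ correctly is computed by a circuit of fixed depth and size $O(m^{b+1})$ in the bits $(X,Y)$. Under the uniform distribution, this event has probability $1/2$. Under (3), any $\lfloor m^{1/k}\rfloor$ of the bits are independent and uniform. Once $m$ is large relative to $k$, this exceeds the independence that Braverman's theorem requires for $\delta=0.001$. Every possible output then has accuracy at most $0.501$, and we accept with probability at most $0.01$.

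Repeating the whole procedure decides the clique problem efficiently, contrary to Assumption C. □

**Proof of Corollaries 4, 6, 7 and 8:**

A $k$-lawful database meets the promise of each corollary, with parameter at most $k+1$:

- The attributes in the law give $R^2=1$.
- Together with $Y$, they form an odd number of columns whose sum is always even. The pattern of all ones on these columns is therefore absent.
- The most frequent pattern on the attributes in the law occurs in at least $2^{-k}n$ cases, and it determines $Y$.

In a featureless database, on the other hand, none of the requested rules exists. Every pattern on $s\le s_n$ columns has frequency at least $(1-\varepsilon_n)2^{-s}>0$. This rules out the rules requested in Corollaries 6 and 7.

Next, take a pattern on fewer than $s_n$ columns and one further column. Compare the frequencies of the two extensions of the pattern. Each value of the further column has conditional frequency between $(1-\varepsilon_n)/2$ and $(1+\varepsilon_n)/2$. This rules out the rule requested in Corollary 8.

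It also shows that, for $|E|<s_n$, the variance of $Y$ given any pattern on $E$ is at least $(1-\varepsilon_n^2)/4$. The total variance of $Y$ is at most $1/4$. Hence $R^2(E)\le\varepsilon_n^2$, which rules out the set requested in Corollary 4.

Given an efficient algorithm for any of the four tasks, run it up to its time bound and check its output against the database. The check takes polynomial time. Answer "lawful" if the output meets the requirement, and "featureless" otherwise. This solves LAW OR NOISE, contrary to Theorem 3. □

## 8 Appendix B: Parameterized Complexity

A **parameterized problem** has an input and a number $k$, the parameter. It is **fixed-parameter tractable** if it can be solved in time $f(k)I^b$, with $b$ independent of $k$. Exhaustive search among $m$ attributes takes about $m^k$ steps. This is polynomial for each $k$, but it is not of the required form.

The class **W[1]** plays the role that NP plays in classical complexity. Deciding whether a graph has a clique of a given size is complete for it (Downey and Fellows 1999). Assumption C is the usual conjecture that W[1] is not fixed-parameter tractable, stated for randomized algorithms. In this terminology, LINEAR LAW and LAW OR NOISE are W[1]-hard under randomized reductions.

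The randomized **Exponential Time Hypothesis** says that satisfiability of 3-CNF formulas in $v$ variables requires randomized time $2^{\Omega(v)}$. It implies that cliques of size $\ell$ cannot be detected in time $f(\ell)N^{o(\ell)}$ (Chen et al. 2006), and hence it implies Assumption C. The reductions above produce inputs of length $f(\ell)N^{O(1)}$ with $k=O(\ell^{30})$. Under this hypothesis, therefore, neither LINEAR LAW nor LAW OR NOISE can be solved in time $f(k)I^{o(k^{1/30})}$.

## References

Almuallim, H. and T. G. Dietterich (1994), "Learning Boolean Concepts in the Presence of Many Irrelevant Features," *Artificial Intelligence*, **69**: 279–305.

Alon, N., L. Babai and A. Itai (1986), "A Fast and Simple Randomized Parallel Algorithm for the Maximal Independent Set Problem," *Journal of Algorithms*, **7**: 567–583.

Amaldi, E. and V. Kann (1998), "On the Approximability of Minimizing Nonzero Variables or Unsatisfied Relations in Linear Systems," *Theoretical Computer Science*, **209**: 237–260.

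Aragones, E., I. Gilboa, A. Postlewaite and D. Schmeidler (2003), "Accuracy vs. Simplicity: A Complex Trade-Off," working paper.

Aragones, E., I. Gilboa, A. Postlewaite and D. Schmeidler (2005), "Fact-Free Learning," *American Economic Review*, **95**: 1355–1368.

Austrin, P. and S. Khot (2014), "A Simple Deterministic Reduction for the Gap Minimum Distance of Code Problem," *IEEE Transactions on Information Theory*, **60**: 6636–6645.

Babin, M. (2026), "Completeness of Canonical Closure Representations Is coNP-Complete," arXiv:2607.18534.

Bennett, H., M. Cheraghchi, V. Guruswami and J. Ribeiro (2023), "Parameterized Inapproximability of the Minimum Distance Problem over All Fields and the Shortest Vector Problem in All $\ell_p$ Norms," *Proceedings of STOC*.

Bhattacharyya, A., É. Bonnet, L. Egri, S. Ghoshal, Karthik C. S., B. Lin, P. Manurangsi and D. Marx (2021), "Parameterized Intractability of Even Set and Shortest Vector Problem," *Journal of the ACM*, **68**(3).

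Bhattiprolu, V., V. Guruswami, E. Lee and X. Ren (2025), "Inapproximability of Finding Sparse Vectors in Codes, Subspaces, and Lattices," *Proceedings of FOCS*.

Braverman, M. (2010), "Polylogarithmic Independence Fools AC⁰ Circuits," *Journal of the ACM*, **57**(5).

Chen, J., X. Huang, I. A. Kanj and G. Xia (2006), "Strong Computational Lower Bounds via Parameterized Complexity," *Journal of Computer and System Sciences*, **72**: 1346–1367.

Downey, R. G. and M. R. Fellows (1999), *Parameterized Complexity*. New York: Springer.

Dumer, I., D. Micciancio and M. Sudan (2003), "Hardness of Approximating the Minimum Distance of a Linear Code," *IEEE Transactions on Information Theory*, **49**: 22–37.

Foster, D., H. Karloff and J. Thaler (2015), "Variable Selection Is Hard," *Proceedings of COLT*.

Guruswami, V. and X. Ren (2026), "Almost Optimal FPT Inapproximability for $k$-SetCover," preprint (cited from memory).

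Kalai, A. T. and S.-H. Teng (2008), "Decision Trees Are PAC-Learnable from Most Product Distributions: A Smoothed Analysis," arXiv:0812.0933.

Karthik C. S., B. Laekhanukit and P. Manurangsi (2019), "On the Parameterized Complexity of Approximating Dominating Set," *Journal of the ACM*, **66**(5).

Koch, C., C. Strassle and L.-Y. Tan (2023), "Superpolynomial Lower Bounds for Decision Tree Learning and Testing," *Proceedings of SODA*.

Koch, C., C. Strassle and L.-Y. Tan (2024), "Fast Decision Tree Learning Solves Hard Coding-Theoretic Problems," *Proceedings of FOCS*.

Lin, B. (2018), "The Parameterized Complexity of the $k$-Biclique Problem," *Journal of the ACM*, **65**(5).

Lin, B. (2019), "A Simple Gap-Producing Reduction for the Parameterized Set Cover Problem," *Proceedings of ICALP*.

Lin, H., V. Mirrokni and D. P. Woodruff (2026), "The Condition-Number Barrier in Sparse Least Squares," arXiv:2608.02588.

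Natarajan, B. K. (1995), "Sparse Approximate Solutions to Linear Systems," *SIAM Journal on Computing*, **24**: 227–234.

Popper, K. R. (1963), *Conjectures and Refutations*. London: Routledge and Kegan Paul.
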